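\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\Pnew}{P_{\rm new}}
\newcommand{\ttang}{\tau_{\rm tang}}
\DeclareMathOperator{\Prob}{Prob}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\fix}{fix}
\DeclareMathOperator{\cro}{cr}
\DeclareMathOperator{\Crit}{Crit}
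\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\sys}{sys}

\begin{document}

\title[Sharp Bounds for Random Covers of Closed Surfaces]
{On the Relativized Alon Conjecture for Closed Surfaces:
Sharp Bounds for Random Covers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 58J50, 05C80; Secondary 20C30, 60B20}

\begin{abstract}
Let $X$ be a closed orientable hyperbolic surface, and let
$0<\lambda<1/4$. A uniformly random cover of $X$ of large degree $n$,
not required to be connected, is known to have no new Laplace
eigenvalue below $\lambda$ with high probability.

We determine the probability that it does have one. For $\lambda$
outside a specified countable set, this probability is
$Nn^{-k}+O(n^{-k-1})$. Here $-k$ is the largest Euler characteristic
of a subgroup $J\le\pi_1(X)$ for which $J\backslash\HH$ has spectrum
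below $\lambda$, and $N$ is the number of conjugacy classes of such
subgroups of Euler characteristic $-k$. We prove the corresponding
result for the new spectral radius of a graph drawn on $X$. The main
step is to extend to surface groups the formula of Puder and
Parzanchevski for the expected number of fixed points of a word in
random permutations.
\end{abstract}

\maketitle
\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

This article gives sharp bounds on the probability that a random cover
of a closed surface fails to be an almost optimal relative expander.

The question comes from graph theory. The relativized Alon conjecture
\cite{Fr03} asserts that, with high probability, the new eigenvalues
of a random degree $n$ cover of a fixed graph exceed the spectral
radius of the universal cover by at most $\epsilon$. It was proved for
bouquets by Friedman \cite{Fr08}, for regular base graphs by Friedman
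and Kohler, and in general by Bordenave and Collins \cite{BC}. For a
regular Ramanujan base and small $\epsilon$, Friedman and Kohler
\cite{FK} found the probability of failure up to a constant factor. It
is $n^{-\ttang}$, where $\ttang$ is the least order (edges minus
vertices) of a {\em tangle}, a small subgraph whose presence forces a
large eigenvalue. For bouquets of whole-loops, Chen, Garza-Vargas,
Tropp and van Handel \cite[Theorem~3.6]{CGTV} found how the exponent
grows, in steps, with $\epsilon$. See \cite{tail} for recent work on
the tails of more general polynomials in random permutations.

In these results the fundamental group of the base is free, so that a
random cover is given by independent permutations. A cover of a closed
surface $X$ of genus $g\ge2$ is given by $2g$ permutations subject to
a relation, and much less is known. Magee and Puder \cite{MP} found
the limit of the expected number of fixed points of an element of
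$\Gamma=\pi_1(X)$. Magee, Naud and Puder \cite{MNP} showed that the
new Laplace eigenvalues are at least $3/16-\epsilon$ with high
probability. Magee, Puder and van Handel \cite{MPvH} reached the
optimal $1/4-\epsilon$ by proving strong convergence, and Hide, Macera
and Thomas \cite{HMT} showed that $\epsilon$ can be a negative power
of $n$. These arguments identify only the terms of order $n$ and $1$
in an expected trace, which is not enough to see a failure probability
of smaller order than $1/n$.

We show that the picture of \cite{FK} holds for every closed
orientable hyperbolic surface, and we find the leading constant. The
tangles are now the subgroups $J\le\Gamma$ for which $J\backslash\HH$
has spectrum below a given $\lambda<1/4$, and the order of $J$ is
$-\chi(J)$. If $k$ is the least order of a tangle then, apart from
countably many borderline values of $\lambda$,
$$
\Prob[\mbox{some new eigenvalue is less than $\lambda$}]
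=Nn^{-k}+O(n^{-k-1}),
$$
where $N$ is the number of conjugacy classes of tangles of order $k$.
As $\lambda$ decreases from $1/4$ to $0$, the exponent $k$ takes every
integer value from some $\ttang(X)$ up to $2g-2$, and $\ttang(X)$
tends to infinity with the systole of $X$. No Ramanujan hypothesis on
$X$ is needed. The theorem is proved for a class of operators with
nonnegative kernels, which includes the adjacency operators of graphs
drawn on $X$ and of Schreier graphs of $\Gamma$.

The main obstacle is to understand the coefficients of
$n^{-1},\ldots,n^{-k}$ in the expected number of fixed points of an
element of $\Gamma$. For free groups, Puder and Parzanchevski
\cite{PP} identified the first nonzero correction to the value $1$. We
prove the same formula for $\Gamma$ (Theorem~\ref{th_fix}); a formula
of this kind was conjectured by Puder and Zimhoni \cite{PZ}. As in
\cite{FK}, we never compute the coefficients. We show instead that the
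coefficient of $n^{-j}$, as a function of the ambient group, is a
linear combination of indicators that this group contains various
subgroups of order at most $j$. Such a function is determined by its
values on the groups of order at most $j$, and for $j<2g-2$ these are
all free.

Several ideas in the proof are borrowed. The character expansion of
the surface relation is the starting point of \cite{MP,MNP}, and its
individual stable terms are studied by Cassidy \cite{Ca}. Inversion
over a poset of subgroups is the method of \cite{PP}, extended to
several subgroups in \cite{HP}. Our sum over complexes resembles the
string expansion of Gross and Taylor \cite{GT}. We pass from fixed
points to eigenvalues by the polynomial method of \cite{CGTV,MPvH},
and our walk estimate combines arguments from \cite{Fr03,Pu,MPvH}.

We do not prove the surface analog of everything in \cite{FK}. We show
that a cover without tangles of order $k$ fails with probability
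$O(n^{-k-1})$, but not that excluding further tangles makes this
smaller than every power of $n$. Also, our covers may be disconnected,
which is why the exponent stops at $2g-2$.

Sections~\ref{se_defs} and~\ref{se_main} contain the definitions and
the statements. Section~\ref{se_char} expands the surface relation in
characters, and Section~\ref{se_diagrams} uses this expansion to
compare $\Gamma$ with its free subgroups. Section~\ref{se_fix} deduces
the fixed point formula and the probability of containing a tangle.
Sections~\ref{se_traces} and~\ref{se_walks} estimate traces and walks,
and Section~\ref{se_proof} proves the main theorem. We study
$\ttang(X)$ in Section~\ref{se_tau}.

\section{The Main Definitions}
\label{se_defs}

\subsection{Subgroups and Random Covers}

We write $[n]=\{1,\ldots,n\}$ and $(n)_m=n(n-1)\cdots(n-m+1)$. The
letter $C$ denotes constants that may change from line to line. We fix
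a closed orientable hyperbolic surface $X=\Gamma\backslash\HH$ of
genus $g\ge2$, and a presentation
$$
\Gamma=\langle c_1,\ldots,c_{2g}\mid R\rangle,\qquad
R=[c_1,c_2]\cdots[c_{2g-1},c_{2g}].
$$
The word length of $\gamma\in\Gamma$ is $|\gamma|$. All subgroups are
understood to be finitely generated. For $J\le\Gamma$ put
$X_J=J\backslash\HH$. The {\em order} of $J$ is $\ord(J)=-\chi(X_J)$.
A subgroup of infinite index is free, and its order is its rank minus
one; we use the same definition for any free group. A subgroup of
finite index $d$ has order $d(2g-2)$ and needs at least $2g$
generators.

Actions on sets are on the right. A {\em random cover of degree $n$}
of $X$ is the cover associated to a uniformly random element of
$\Hom(\Gamma,S_n)$; it need not be connected. For a group $G$ we write
$\EE_G$ for expectation over a uniformly random action of $G$ on
$[n]$. The number of points fixed by an element $\gamma$, or by all of
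a subgroup $H$, is denoted $\fix(\gamma)$ or $\fix(H)$.

\subsection{Nonnegative Operators}

\begin{definition}
A {\em nonnegative operator} $P$ over $\Gamma$ consists of a finite
measure space $D$, a finite symmetric set $S\subset\Gamma$, and trace
class operators $a_s$ on $L^2(D)$ for $s\in S$, not all zero, that
have nonnegative integral kernels and satisfy $a_{s^{-1}}=a_s^*$. For
a $\Gamma$-set $\Omega$, it defines a self-adjoint operator on
$\ell^2(\Omega;L^2(D))$ by
$$
(P_\Omega f)(\omega)=\sum_{s\in S}a_s f(\omega s).
$$
We write $P_J$ when $\Omega=J\backslash\Gamma$, and set
$\rho(J)=\|P_J\|$. When $\Omega=[n]$, we write $\Pnew$ for the
restriction of $P_\Omega$ to those $f$ with $\sum_\omega f(\omega)=0$.
\end{definition}

If $J\le J'$ then $\rho(J)\le\rho(J')$. Indeed, taking $\ell^2$ norms
along the fibres of $J\backslash\Gamma\to J'\backslash\Gamma$ gives a
norm preserving map $f\mapsto f'$, and $(P_Jf)'\le P_{J'}f'$ by
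Minkowski's inequality. In particular $\|P_\Omega\|\le\rho(\Gamma)$
for all $\Omega$. Put
$$
\rho_k=\sup\{\rho(J)\mid \ord(J)\le k\}.
$$
Then $0<\rho_0\le\rho_1\le\cdots\le\rho_{2g-2}=\rho(\Gamma)$. Since
cyclic groups are amenable, $\rho_0=\rho(\{1\})$. This is the Alon
bound in our setting.

\begin{example}
Let $B$ be a finite graph drawn on $X$, with at least one edge. Take
$D$ to be its vertex set, lifted to $\HH$, and let $a_s(v,v')$ be the
number of lifted edges from $v$ to $sv'$. Then $P_J$ is the adjacency
operator of the preimage of $B$ in $X_J$, and $\|\Pnew\|$ is the new
spectral radius of the preimage of $B$ in a random cover. When the
faces of $B$ are discs, this is the permutation model over $B$,
conditioned on all face boundaries lifting to closed walks. Taking $D$
to be a point and $a_s=1$ gives the Schreier graphs of $\Gamma$ with
respect to any $S$.
\end{example}

\begin{example}\label{ex_laplace}
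Let $K$ be the kernel of the square of the operator that integrates a
function on $\HH$ over unit balls. Let $D$ be a bounded fundamental
domain, and let $a_s$ have kernel $K(z,sz')$. Each $a_s$ is a product
of two Hilbert--Schmidt operators, so is of trace class. On each cover
of $X$ the resulting operator is $\Phi(\Delta)$, where $\Delta$ is the
Laplacian and $\Phi$ is the Selberg transform of $K$. Here
$$
\Phi(\lambda)=\Bigl(\int_{-1}^1 h(u)
\cosh\bigl(u\sqrt{1/4-\lambda}\,\bigr)\,du\Bigr)^2
$$
for a function $h$ that is positive on $(-1,1)$. Hence $\Phi$ is
strictly decreasing on $[0,1/4]$, and $0\le\Phi\le\Phi(1/4)$ on
$[1/4,\infty)$. Let $\lambda_0(X_J)\in[0,1/4]$ be the bottom of the
spectrum of $X_J$, and let $\lambda^{\rm new}$ be the least new
eigenvalue of a finite cover. Then $\rho(J)=\Phi(\lambda_0(X_J))$, and
for $0<\lambda<1/4$ we have $\lambda^{\rm new}<\lambda$ iff
$\|\Pnew\|>\Phi(\lambda)$.
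\end{example}

\subsection{Tangles and Critical Subgroups}

\begin{definition}
Given $P$, an {\em $x$-tangle} is a subgroup $J\le\Gamma$ with
$\rho(J)>x$. A cover {\em contains} $J$ if $\fix(J)>0$.
\end{definition}

Thus if $\rho_{k-1}<x<\rho_k$, the least order of an $x$-tangle is $k$.

\begin{definition}
Let $G$ be $\Gamma$ or a free group, and let $1\ne\gamma\in G$. We say
that $\gamma$ is {\em primitive} in a subgroup $J$ if $J$ is free and
has a basis containing $\gamma$. The {\em critical order}
$\cro_G(\gamma)$ is the least order of a subgroup of $G$ that contains
$\gamma$ as a non-primitive element. The subgroups attaining it are
{\em critical} for $\gamma$, and form the set $\Crit_G(\gamma)$. We
omit $G$ when $G=\Gamma$.
\end{definition}

Since $\Gamma$ is not free, $0\le\cro(\gamma)\le2g-2$.

\section{The Main Theorems}
\label{se_main}

\subsection{Results from the Literature}

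Besides standard facts about $S_n$ and hyperbolic surfaces, we use the
following three results.

\begin{theorem}[{\cite[Theorem~1.8]{PP}}]\label{th_PP}
Let $G$ be a free group of finite rank and $1\ne\gamma\in G$. If
$\gamma$ is primitive in $G$, then it is primitive in every subgroup
containing it, and $\EE_G[\fix(\gamma)]=1$. Otherwise
$\Crit_G(\gamma)$ is finite and, with $k=\cro_G(\gamma)$,
$$
\EE_G[\fix(\gamma)]=1+\bigl(\#\Crit_G(\gamma)\bigr)n^{-k}+O(n^{-k-1}).
$$
\end{theorem}

\begin{lemma}[{\cite[Lemma~4.9]{CGTV}}]\label{le_support}
A compactly supported distribution $\nu$ on $\mathbb R$ is supported
in $[-y,y]$, where $y=\limsup_{p\to\infty}|\nu(t^p)|^{1/p}$.
\end{lemma}

\begin{theorem}[Krein; see {\cite[Chapter~8]{Ya}}]\label{th_Krein}
Let $A,A'$ be bounded self-adjoint operators with $A-A'$ of trace
class. There is a function $\varsigma$ with
$\int|\varsigma|\le\|A-A'\|_1$ such that
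$\Tr(h(A)-h(A'))=\int h'\varsigma$ for all polynomials $h$. For almost
every $t>\|A'\|$, the numbers $\varsigma(t)$ and $-\varsigma(-t)$
count the eigenvalues of $A$ above $t$ and below $-t$, respectively.
\end{theorem}

\subsection{The Main Results}

\begin{theorem}\label{th_main}
Let $P$ be a nonnegative operator over $\Gamma$, let $1\le k\le2g-2$,
and let $\rho_{k-1}<x<\rho_k$.
\begin{enumerate}
\item The number $N(x)$ of conjugacy classes of $x$-tangles of order
$k$ is finite and positive.
\item If no subgroup $J$ of order $k$ has $\rho(J)=x$, then for a
random cover of degree $n$
$$
\Prob\bigl[\|\Pnew\|>x\bigr]=N(x)\,n^{-k}+O(n^{-k-1}).
$$
Moreover, the probability that $\|\Pnew\|>x$ while the cover contains
no $x$-tangle of order $k$ is then $O(n^{-k-1})$.
\item Without the hypothesis in (2), $n^k\Prob[\|\Pnew\|>x]$ lies
between two positive constants for large $n$.
\end{enumerate}
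The constants depend on $g$, $P$ and $x$.
\end{theorem}

For the Laplacian, put
$\Lambda_k=\inf\{\lambda_0(X_J)\mid\ord(J)\le k\}$, so that
$\Lambda_0=1/4$ and $\Lambda_{2g-2}=0$. Applying
Theorem~\ref{th_main} to Example~\ref{ex_laplace} gives the following.

\begin{corollary}\label{co_laplace}
Let $1\le k\le 2g-2$ and $\Lambda_k<\lambda<\Lambda_{k-1}$. The number
$N$ of conjugacy classes of subgroups $J$ of order $k$ with
$\lambda_0(X_J)<\lambda$ is finite and positive, and
$n^k\Prob[\lambda^{\rm new}<\lambda]$ lies between two positive
constants for large $n$. If no $J$ of order $k$ has
$\lambda_0(X_J)=\lambda$, then
$$
\Prob[\lambda^{\rm new}<\lambda]=Nn^{-k}+O(n^{-k-1}).
$$
\end{corollary}

The main step is the analog of Theorem~\ref{th_PP} for $\Gamma$. Its
constant term is the limit found in \cite{MP}.

\begin{theorem}\label{th_fix}
Let $1\ne\gamma\in\Gamma$ and $k=\cro(\gamma)$. Then $\Crit(\gamma)$
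is finite, and
$$
\EE_\Gamma[\fix(\gamma)]
=1+\bigl(\#\Crit(\gamma)\bigr)n^{-k}+O(n^{-k-1}).
$$
\end{theorem}

\subsection{Results on $\ttang$}

The {\em tangle power} $\ttang(X)$ is the least $k$ with
$\Lambda_k<1/4$. By Corollary~\ref{co_laplace}, for small fixed
$\epsilon>0$ the probability that $\lambda^{\rm new}<1/4-\epsilon$ is
within a constant factor of $n^{-\ttang(X)}$. Let $\sys(X)$ be the
length of a shortest closed geodesic.

\begin{theorem}\label{th_tau}
Let $\tau=\ttang(X)$.
\begin{enumerate}
\item We have
$1/4=\Lambda_{\tau-1}>\Lambda_\tau>\cdots>\Lambda_{2g-2}=0$.
\item If $X$ contains a pair of pants whose geodesic boundary has
total length less than $\pi$, then $\tau=1$.
\item There is an absolute constant $C$ with
$\sys(X)\le C\tau\log(2\tau)$.
\end{enumerate}
\end{theorem}

\section{Expanding the Surface Relation in Characters}
\label{se_char}

Give $X$ the cell structure with one vertex, $2g$ oriented edges, and
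one face with boundary $R$. Every cover of $X$ inherits a cell
structure. A {\em base} is either $X$ or a finite connected subcomplex
of an infinite connected cover of $X$. For a base $Y$, let $\EE^Y$
denote expectation over independent uniform permutations
$\sigma_e\in S_n$, one for each edge of $Y$. These define a cover of
the $1$-skeleton $Y^{(1)}$. For a face $f$, let $\sigma_f$ be the
product of the $\sigma_e^{\pm1}$ along its boundary; when $Y=X$ we
write $\sigma_R$. For a finite graph $W$ with a graph morphism
$W\to Y^{(1)}$, let $\fix(W)$ be the number of lifts of $W$ to the
cover, and let $|W|$ be the number of edges of $W$. Conditioning on
$\sigma_f=1$ for all $f$ gives a uniformly random action of
$\pi_1(Y)$.

For a partition $\lambda$ of $n$, let $\psi_\lambda$ be the
corresponding irreducible character and $d_\lambda$ its dimension. The
{\em level} of $\lambda$ is $n-\lambda_1$. Put
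$$
\delta_b(\sigma)=\sum_{\lambda\ {\rm of\ level}\ b}
d_\lambda\psi_\lambda(\sigma),
\qquad\mbox{so that}\qquad
\sum_b\delta_b(\sigma)=n!\,\mathbf 1_{\sigma=1}.
$$
By Frobenius' formula,
$\EE^X[\psi_\lambda(\sigma_R)]=d_\lambda^{1-2g}$. Hence
$\#\Hom(\Gamma,S_n)=(n!)^{2g-1}\zeta_n$, where
$\zeta_n=\sum_\lambda d_\lambda^{2-2g}$.

\subsection{A Bound on the Large Levels}

We need only a crude estimate; compare \cite{LS,MNP}.

\begin{lemma}\label{le_tail}
There is a constant $C$ with the following property. Let
$W\to X^{(1)}$ have $v\ge0$ vertices, let $B\ge1$, and let
$n\ge\max(v,CB^3)$. Then
\begin{gather}
\bigl|d_\lambda\,\EE^X[\psi_\lambda(\sigma_R)\fix(W)]\bigr|
\le n^{7gv}d_\lambda^{-2}\quad\mbox{for all }\lambda,
\label{eq_crude}\\
\Bigl|\frac{\zeta_n}{2}\,\EE_\Gamma[\fix(W)]
-\sum_{b\le B}\EE^X[\delta_b(\sigma_R)\fix(W)]\Bigr|
\le Cn^{7gv-B}.
\label{eq_truncate}
\end{gather}
\end{lemma}

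\begin{proof}
The function $\fix(W)$ is a sum of $n^v$ indicators. Each depends only
on the restrictions of the $\sigma_e$ to some set of $v$ points, so it
is unchanged if each $\sigma_e$ is preceded by an independent uniform
element $u_e$ of the pointwise stabilizer $S_{n-v}$ of that set. Let
$\varrho$ be the unitary representation with character $\psi_\lambda$.
By the branching rule, its restriction to $S_{n-v}$ is a sum of at
most $n^v$ irreducible subspaces $V_\alpha$, each of dimension at
least $d_\lambda n^{-v}$. Schur orthogonality gives
$$
\EE_u\bigl[\varrho(u)_{ij}\,\varrho(u^{-1})_{kl}\bigr]
=\sum_{V_\alpha\simeq V_\beta}\frac{1}{\dim V_\alpha}
(E_{\alpha\beta})_{il}(E_{\beta\alpha})_{kj},
$$
where the $E_{\alpha\beta}$ are partial isometries. Substitute this
into $\Tr\varrho(\sigma_R)$ for each of the $2g$ edges. Since $X$ has
one vertex, in each term the indices close up into a single trace,
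exactly as in the proof of Frobenius' formula. It is the trace of a
product of contractions, so has absolute value at most $d_\lambda$.
Each indicator thus contributes at most
$d_\lambda^2(n^{3v}/d_\lambda)^{2g}$, which proves \eqref{eq_crude}.

Let $\lambda'$ be the transpose of $\lambda$, and put
$j=j(\lambda)=n-\max(\lambda_1,\lambda_1')$. At most
$2\min(2^j,e^{3\sqrt j})$ partitions have a given value of $j$. To
bound $d_\lambda$ from below, assume $\lambda_1\ge\lambda_1'$. If
$1\le j\le n/3$, the tableaux whose first row begins $1,\ldots,j$ show
that
$$
d_\lambda\ge\binom{n-j}{j}\ge\Bigl(\frac{n-j}{j}\Bigr)^j .
$$
This is at least $2^j$, and at least $(2n)^{j/2}$ when
$j\le\sqrt n/2$. If $j>n/3$ and $\lambda_1\ge n/10$, apply the same
bound to a subdiagram consisting of the first row and
$\lfloor n/20\rfloor$ other boxes, to get
$d_\lambda\ge2^{\lfloor n/20\rfloor}$. If $\lambda_1<n/10$, the hook
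formula gives $d_\lambda\ge n!/(n/5)^n\ge(5/e)^n$. So
$d_\lambda\ge2^{\lfloor j/20\rfloor}$ in all cases, and for some $c>0$
$$
\sum_{j(\lambda)>B}d_\lambda^{-2}
\le2\sum_{j>B}n^{-j}+Ce^{-c\sqrt n}\le Cn^{-B}.
$$
Finally, $\zeta_n\EE_\Gamma[\fix(W)]$ is the sum over all $\lambda$ of
the terms estimated in \eqref{eq_crude}. Since $\sigma_R$ is an even
permutation, $\lambda$ and $\lambda'$ contribute equally. This gives
\eqref{eq_truncate}.
\end{proof}

\subsection{A Generating Function for the Small Levels}

Let $q$ be a formal variable. For $\sigma\in S_n$ put
\begin{equation}\label{eq_face}
w(\sigma)=\sum_{\cA,\cB}(n)_{\#\cB}
\Bigl(\frac q{1-q}\Bigr)^{\#\cB}\prod_{c\in\cA}\bigl(-q^{|c|}\bigr).
\end{equation}
The sum is over disjoint sets $\cA,\cB$ of cycles of $\sigma$ such
that $\cB$ consists of fixed points, and $|c|$ is the length of $c$.

\begin{lemma}\label{le_generating}
For $n\ge2b$, $\delta_b(\sigma)$ is the coefficient of $q^b$ in
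$(1-q)^{n-1}w(\sigma)$.
\end{lemma}

\begin{proof}
We use the notation of \cite[Chapter~I]{Mac} for symmetric functions.
Let $\mu$ be a partition of $b$. Expanding the Jacobi--Trudi
determinant along its first row gives
$s_{(n-b,\mu)}=\sum_r(-1)^rh_{n-b+r}s_{\mu/(1^r)}$. Together with the
formula for induced characters and the identity
$\sum_r(-1)^re_r=\exp(-\sum_jp_j/j)$, this gives
$$
\psi_{(n-b,\mu)}(\sigma)=\Bigl\langle s_\mu,\
e^{-\sum_jp_j/j}\prod_{c}(1+p_{|c|})\Bigr\rangle,
$$
where $c$ runs over the cycles of $\sigma$. For $\pi\in S_b$ let
$\theta_\pi(\sigma)=\sum_\mu\psi_\mu(\pi)\psi_{(n-b,\mu)}(\sigma)$.
This is the same inner product with the power sum $p_\pi$ in place of
$s_\mu$. Hence
$$
\theta_\pi(\sigma)=\sum_{\cS}
(-1)^{\#\{{\rm cycles\ of\ }\pi{\rm\ not\ in\ }\cS\}}
\,{\rm inj}(\cS,\sigma),
$$
where $\cS$ runs over sets of cycles of $\pi$, and
${\rm inj}(\cS,\sigma)$ counts the injections of their union into
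$[n]$ that intertwine $\pi$ and $\sigma$. Orthogonality of characters
gives
$\delta_b(\sigma)=\frac1{b!}\sum_\pi\theta_\pi(\sigma)\theta_\pi(1)$.

Expand the two factors over sets $\cS$ and $\cS'$, multiply by $q^b$,
and sum over $b$, using the last displayed formula as the definition
of $\theta_\pi$ for all $b$. The set $\cS'$ must consist of fixed
points, and it contributes $(n)_{\#\cS'}$. The cycles in neither set
contribute $1/(1-q)$. Let $\cA$ and $\cB$ be the images of
$\cS\setminus\cS'$ and $\cS\cap\cS'$ under the injection, and let
$i=\#(\cS'\setminus\cS)$. We obtain
$$
\frac1{1-q}\sum_{\cA,\cB}q^{\#\cB}\prod_{c\in\cA}\bigl(-q^{|c|}\bigr)
\sum_{i\ge0}\frac{(-q)^i}{i!}(n)_{\#\cB+i}.
$$
The inner sum is $(n)_{\#\cB}(1-q)^{n-\#\cB}$.
\end{proof}

\section{Comparing $\Gamma$ With Its Free Subgroups}
\label{se_diagrams}

\subsection{The Diagram Expansion}

Let $Y$ be a base, and let $W=W_1\sqcup\cdots\sqcup W_m\to Y^{(1)}$,
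where the $W_i$ are finite connected graphs. For $I\subset[m]$ let
$W_I$ be the union of the $W_i$ with $i\in I$, and put
$$
Z^Y(I)=\EE^Y\Bigl[\fix(W_I)\prod_f\sum_{b\ge0}q^b\delta_b(\sigma_f)\Bigr],
$$
the product being over the faces of $Y$. We will see that each
coefficient of this series in $q$ is a rational function of $n$ for
large $n$, and we identify it with its Laurent series in $1/n$. Define
$\kappa^Y(I)$ for $I\ne\emptyset$ by the usual relation between
moments and cumulants,
\begin{equation}\label{eq_cumulant}
\frac{Z^Y(I)}{Z^Y(\emptyset)}=\sum_{\Pi}\ \prod_{I'\in\Pi}\kappa^Y(I'),
\end{equation}
where $\Pi$ runs over the set partitions of $I$.

The coefficient of $n^{-j}$ in $\log((n)_l/n^l)$ is
$-\frac1j\sum_{i<l}i^j$, a polynomial in $l$ of degree $j+1$ that
vanishes at $0$ and $1$. So there are series
$\beta_r\in n^{1-r}\mathbb Q[[1/n]]$ with
\begin{equation}\label{eq_beta}
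(n)_l=n^l\exp\Bigl(\sum_{r\ge2}\beta_r\binom lr\Bigr)
\quad\mbox{for all }l\ge0.
\end{equation}

A graph morphism $G\to Y^{(1)}$ is {\em \'etale} if it is locally
injective. A {\em face cycle of degree $j$} in $G$ is a closed path
that reads the boundary of a face of $Y$ exactly $j$ times, and does
not close up after fewer full readings. We do not distinguish its $j$
possible starting points.

\begin{definition}
A {\em diagram} $\cD$ over $Y$ with index set $I$ consists of:
\begin{enumerate}
\item a finite \'etale graph $G\to Y^{(1)}$ and a lift $W_I\to G$;
\item disjoint sets $\cA,\cB$ of face cycles, those in $\cB$ having
degree one, which together with the image of $W_I$ cover $G$;
\item a set $\cU$ of {\em bonds}. Here $K$ denotes the complex
obtained by attaching a face to $G$ along each cycle of $\cB$, and a
bond is a set of at least two cells of $K$ with the same image in $Y$.
\end{enumerate}
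The space $|\cD|$ is obtained from $K$ by joining the centres of the
cells of each bond $U$ by a path of $\#U-1$ new edges. It maps to $Y$,
with each new edge going to a point. We call $\cD$ {\em connected} if
$|\cD|$ is connected, and write $\chi(\cD)=\chi(|\cD|)$. The
{\em weight} of $\cD$ is
$$
\wt(\cD)=\Bigl(\frac q{1-q}\Bigr)^{\#\cB}
\prod_{c\in\cA}\bigl(-q^{\deg c}\bigr)\cdot
n^{\chi(K)}\prod_{U\in\cU}\bigl(e^{\pm\beta_{\#U}}-1\bigr),
$$
with the minus sign for bonds of edges and the plus sign otherwise.
\end{definition}

Only finitely many diagrams contribute to a given power of $q$. Since
$\chi(\cD)=\chi(K)-\sum_U(\#U-1)$,
\begin{equation}\label{eq_weight_order}
\mbox{$\wt(\cD)$ involves only powers $n^{-j}$ with $j\ge-\chi(\cD)$.}
\end{equation}

\begin{lemma}\label{le_diagrams}
The coefficients of $Z^Y(I)$ are rational functions of $n$ for large
$n$. If $Y=X$ and $M\ge2b+|W|$, then for $n\ge M$ the coefficient of
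$q^b$ is a polynomial in $n$ divided by $(n)_M^{2g}$. Furthermore
\begin{equation}\label{eq_connected}
\kappa^Y(I)=\sum_{\cD}\frac{\wt(\cD)}{\#\Aut(\cD)},
\end{equation}
summed over isomorphism classes of connected diagrams over $Y$ with
index set $I$.
\end{lemma}

\begin{proof}
By Lemma~\ref{le_generating} we may replace
$\sum_bq^b\delta_b(\sigma_f)$ with $w(\sigma_f)$. The omitted factors
$(1-q)^{n-1}$ have coefficients polynomial in $n$, and they cancel in
\eqref{eq_cumulant}. Now $\fix(W_I)\prod_fw(\sigma_f)$ is a sum over
the choices, in the random cover of $Y^{(1)}$, of a lift of $W_I$ and
of sets $\cA,\cB$. Each choice is an embedded copy of a diagram
without bonds. For such a diagram let $l_y$ be the number of cells of
$K$ over the cell $y$ of $Y$. The expected number of embeddings of $G$
is $\prod_v(n)_{l_v}/\prod_e(n)_{l_e}$, over vertices $v$ and edges
$e$. By \eqref{eq_face} the diagram therefore contributes
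$$
\frac1{\#\Aut}\Bigl(\frac q{1-q}\Bigr)^{\#\cB}
\prod_{c\in\cA}\bigl(-q^{\deg c}\bigr)\cdot
\frac{\prod_v(n)_{l_v}\prod_f(n)_{l_f}}{\prod_e(n)_{l_e}} .
$$
If it contributes to $q^b$ then $l_e\le2b+|W|$ for all $e$. This
proves the first two claims.

By \eqref{eq_beta}, the last fraction equals
$n^{\chi(K)}\prod_Ue^{\pm\beta_{\#U}}$, the product being over all
possible bonds. Write each factor as $1+(e^{\pm\beta_{\#U}}-1)$ and
expand. The total becomes $\sum\wt(\cD)/\#\Aut(\cD)$ over all diagrams
with index set $I$. A diagram is, in a unique way, a disjoint union of
connected ones, and weights multiply. By the exponential formula, the
components with empty index set contribute a factor independent of
$I$, which is the whole sum when $I=\emptyset$. The index sets of the
other components partition $I$. Comparing with \eqref{eq_cumulant}
gives \eqref{eq_connected}.
\end{proof}

\subsection{Markings}

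For the rest of this section fix nontrivial subgroups
$H_1,\ldots,H_m$ of $\Gamma$. Let $W_i\to X^{(1)}$ be a bouquet of
closed paths spelling generators of $H_i$.

\begin{definition}
A {\em marking} $\xi$ is an isomorphism class of transitive
$\Gamma$-sets, with finitely generated stabilizers, together with
points $\omega_1,\ldots,\omega_m$ such that $H_i$ fixes $\omega_i$.
Equivalently, it is a connected cover $X_J$ with a lift of $W$, where
$J$ is the stabilizer of $\omega_1$. Its {\em order} is $\ord(J)$, and
it is {\em free} if $J$ has infinite index. We write $\xi'\le\xi$ if
there is an equivariant map from $\xi'$ to $\xi$ respecting the marked
points.
\end{definition}

This is a partial order. A marking makes each $H_i$ a subgroup of $J$,
up to conjugacy. Let $\kappa_\xi$ be the joint cumulant of
$\fix(H_1),\ldots,\fix(H_m)$ for a uniformly random action of $J$.
Thus $\kappa_\xi$ is an expectation if $m=1$ and a covariance if
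$m=2$. For the one-point marking we write $\kappa_\Gamma$.

We will use the following {\em inversion principle}. Let $r$ be a
function on markings such that each $\xi$ in its support has only
finitely many elements of the support below it, and satisfies
$\sum_{\xi'\le\xi}r(\xi')=0$. Then $r=0$, as one sees from a minimal
element of the support.

Let $\cD$ be a connected diagram over $X$ with index set $[m]$.
Lifting $|\cD|$ to the cover given by the image of $\pi_1(|\cD|)$
defines a marking $\xi(\cD)$. By the lifting criterion, $|\cD|$ lifts
to the cover underlying $\xi$, compatibly with $W$, iff
$\xi(\cD)\le\xi$; the lift is then unique.

\begin{lemma}\label{le_topology}
Suppose that $-\chi(\cD)\le2g-2$. Then one of the following holds:
\begin{enumerate}
\item $\xi(\cD)$ is free, of order at most $-\chi(\cD)$;
\item $-\chi(\cD)=2g-2$, one component of $K$ is a copy of $X$ that
contains the image of $W$, and the others are contractible.
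\end{enumerate}
\end{lemma}

\begin{proof}Since $G$ is \'etale, a face of $K$ is determined by one of its edges
and the position of that edge in $R$. So each edge lies on at most two
sides of faces, and each vertex link of $K$ embeds in the vertex link
of $X$, which is a circle. If a nonempty set of faces has no edge that
occurs on exactly one of their sides, their union has full circles as
links. It is then a component of $K$ and a finite cover of $X$. Every
component that is not a finite cover can therefore be collapsed to a
graph, one face at a time.

Hence $|\cD|$ is homotopy equivalent to a wedge of circles and finite
covers of $X$. The quantity $1-\chi$ is additive under wedges; it is
$1$ for a circle and $1+d(2g-2)$ for a cover of degree $d$. If no
cover occurs, the image of $\pi_1(|\cD|)$ is generated by
$1-\chi(\cD)\le2g-1$ elements, and (1) holds. Otherwise there is
exactly one cover, of degree one, and there are no circles. Since
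$H_i\ne\{1\}$, no $W_i$ maps into a contractible component, and (2)
holds.
\end{proof}

\subsection{Bases With Free Fundamental Group}

\begin{lemma}\label{le_free}
Let $\xi$ be a free marking of order at most $2g-2$, with cover $X_J$.
Let $Y\subset X_J$ be a base containing the image of $W$, with
$\pi_1(Y)\to J$ an isomorphism. Then $\kappa^Y([m])$ is a polynomial
in $q$ of degree at most $3|W|$, and its value at $q=1$ is
$\kappa_\xi$.
\end{lemma}

\begin{proof}
Let $F$ be a finite nonempty set of faces of $X_J$, and let
$\partial F$ be the set of edges with exactly one side in $F$. It is
nonempty, since $X_J$ is infinite. We claim that
\begin{equation}\label{eq_isoperimetric}
\#F\le3\,\#\partial F .
\end{equation}
Let $A$ be the union of the closed faces in $F$. It has at least
$2g\,\#F$ edges. At most $\#F$ of its vertices have all their $4g$
corners in $F$, and the others are endpoints of edges of $\partial F$.
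So $\chi(A)\le(2-2g)\#F+2\,\#\partial F$. A relative $2$-cycle of
$(X_J,A)$ is constant across edges not in $A$, so it is determined by
its values on the faces adjacent to $\partial F$. Hence
$$
-\chi(A)\le{\rm rank}\,H_1(A)
\le{\rm rank}\,H_1(X_J)+{\rm rank}\,H_2(X_J,A)\le2g-1+\#\partial F .
$$
Thus $(2g-2)\#F\le(2g+2)\#\partial F$, which implies
\eqref{eq_isoperimetric}.

Now assign a partition $\lambda_f$ of $n$ to each face of $Y$, and
suppose that
$$
\EE^Y\Bigl[\fix(W_I)\prod_f\psi_{\lambda_f}(\sigma_f)\Bigr]\ne0.
$$
Give the other faces of $X_J$ the trivial representation, and let
$b(f)$ be the level of $\lambda_f$. Let $e$ be an edge between
distinct faces $f,f'$, with $l$ edges of $W_I$ over it. As a function
of $\sigma_e$, $\fix(W_I)$ is a combination of matrix coefficients of
$(\mathbb C^n)^{\otimes l}$. Averaging over $\sigma_e$ shows that
$\lambda_f$ occurs in $\lambda_{f'}\otimes(\mathbb C^n)^{\otimes l}$.
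Tensoring with $\mathbb C^n$ moves at most one box, so
$|b(f)-b(f')|\le l$. Applying \eqref{eq_isoperimetric} to the sets
$\{f\mid b(f)\ge t\}$ and summing over $t\ge1$ gives
$\sum_fb(f)\le3|W_I|$.

So $Z^Y(I)$ has degree at most $3|W_I|$ in $q$, and
$Z^Y(\emptyset)=1$. At $q=1$ the product over faces is a multiple of
the indicator that all $\sigma_f=1$, so $Z^Y(I)$ becomes
$\EE_J[\fix(W_I)]$. Solving \eqref{eq_cumulant} for $\kappa^Y([m])$
proves the lemma.
\end{proof}

Every finite subcomplex of $X_J$ lies in such a base $Y$. To see this,
enlarge it until it is connected, contains the image of $W$, and
carries generators of $J$; then add the complementary regions that are
discs.

\subsection{The Comparison Theorem}

Let $[n^{-j}]$ denote the coefficient of $n^{-j}$.

\begin{theorem}\label{th_compare}
The cumulant $\kappa_\Gamma$ has an asymptotic expansion in powers of
$1/n$. For each integer $j\le2g-2$ there is a finitely supported
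function $r_j$ on the free markings of order at most $j$ such that
\begin{align}
[n^{-j}]\,\kappa_\xi&=\sum_{\xi'\le\xi}r_j(\xi')
\quad\mbox{for every free $\xi$ of order at most $2g-2$},
\label{eq_compare_free}\\
[n^{-j}]\,\kappa_\Gamma&=\sum_{\xi'}r_j(\xi')+\mathbf 1_{j=2g-2}.
\label{eq_compare_closed}
\end{align}
\end{theorem}

\begin{proof}
Consider the coefficient of $q^bn^{-j}$ in \eqref{eq_connected}, with
$Y=X$ and $I=[m]$. By \eqref{eq_weight_order} only diagrams with
$-\chi(\cD)\le j$ contribute, so Lemma~\ref{le_topology} applies. Let
$r_{b,j}(\xi')$ be the contribution of the diagrams of type (1) with
$\xi(\cD)=\xi'$. This is a finitely supported function on the free
markings of order at most $j$. The diagrams of type (2) contribute
only when $j=2g-2$; call their contribution $s_b$. In these diagrams
$W$ is lifted, in the only possible way, to a copy of $X$ that is
already covered by $\cB$. So $s_b$ does not depend on $m$ or $W$.

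Let $\xi$ be free of order at most $2g-2$, and let $b_1>3|W|$. Choose
$Y$ as in Lemma~\ref{le_free}, large enough to contain the lifts of
the finitely many diagrams with $\xi(\cD)\le\xi$ that contribute to a
power $q^b$ with $b\le b_1$, along with the faces that their face
cycles read. A connected diagram over $Y$ is the same as a connected
diagram over $X$ together with its lift to $Y$. The weight is the
same, and so is the automorphism group, since the lift is unique.
Therefore
$$
[q^bn^{-j}]\,\kappa^Y([m])=\sum_{\xi'\le\xi}r_{b,j}(\xi')
\qquad(b\le b_1).
$$
By Lemma~\ref{le_free} this vanishes for $3|W|<b\le b_1$. Since $\xi$
and $b_1$ are arbitrary, the inversion principle gives $r_{b,j}=0$ for
$b>3|W|$. Put $r_j=\sum_br_{b,j}$. Setting $q=1$ in
Lemma~\ref{le_free} gives \eqref{eq_compare_free}.

For fixed $b$, the partitions of level $b$ have $d_\lambda$ of order
$n^b$. By \eqref{eq_crude} the coefficient of $q^b$ in $Z^X(I)$ is
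$O(n^{C-2b})$, with $C$ independent of $b$, and in $Z^X(\emptyset)$ it
is $O(n^{-2b})$. So in each of $Z^X(I)$, $1/Z^X(\emptyset)$ and
$\kappa^X([m])$, the coefficient of $q^b$ tends to zero $(1/n)$-adically
as $b\to\infty$. We may therefore set $q=1$ in these series, and doing
so respects products. By \eqref{eq_truncate}, the result for
$\kappa^X([m])$ is the asymptotic expansion of $\kappa_\Gamma$. This
proves \eqref{eq_compare_closed}, with the last term multiplied by the
finite sum $s=\sum_bs_b$.

To find $s$, take $m=1$ and $H_1=\Gamma$. There are no free markings,
and since $\zeta_n\to2$,
$$
\EE_\Gamma[\fix(\Gamma)]
=n\,\frac{\#\Hom(\Gamma,S_{n-1})}{\#\Hom(\Gamma,S_n)}
=(1+o(1))\,n^{2-2g}.
$$
Hence $s=1$.
\end{proof}

\section{Fixed Points and Tangle Probabilities}
\label{se_fix}

\subsection{Proof of Theorem~\ref{th_fix}}

\begin{proof}[Proof of Theorem~\ref{th_fix}]
Apply Theorem~\ref{th_compare} with $m=1$ and
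$H_1=\langle\gamma\rangle$. The markings are the subgroups containing
$\gamma$, ordered by inclusion. For $j\le k$, define a function on the
free subgroups $J\ni\gamma$ by
$$
r_j'(J)=\mathbf 1_{j=0}\,\mathbf 1_{J=\langle\gamma\rangle}
+\mathbf 1_{j=k}\,\mathbf 1_{J\in\Crit(\gamma)} .
$$
Let $J\ni\gamma$ be free of order at most $k$. No subgroup of $J$ of
order less than $k$ contains $\gamma$ as a non-primitive element. So
Theorem~\ref{th_PP} gives
$$
[n^{-j}]\,\EE_J[\fix(\gamma)]=\sum_{J'\le J}r_j'(J')\qquad(j\le k),
$$
and the sum is finite. By \eqref{eq_compare_free} and the inversion
principle, $r_j=r_j'$. In particular $\Crit(\gamma)$ is finite. The
only subgroup of finite index that can be critical is $\Gamma$, and it
is critical iff $k=2g-2$. The theorem now follows from
\eqref{eq_compare_closed}.
\end{proof}

\subsection{The Probability of Containing a Tangle}

Fix $k$ with $1\le k\le2g-2$. Call $H\le\Gamma$ {\em heavy} if every
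subgroup containing $H$ has order at least $k$. For example, $H$ is
heavy if $\rho(H)>\rho_{k-1}$.

\begin{lemma}\label{le_heavy}
Let $m\in\{1,2\}$ and let $H_1,\ldots,H_m$ be heavy. The number $N$ of
markings of order $k$ is finite, and
$\EE_\Gamma[\prod_i\fix(H_i)]=Nn^{-k}+O(n^{-k-1})$.
\end{lemma}

\begin{proof}
Let $\xi$ be a free marking of order $k$, with group $J$. Realize $J$
as the fundamental group of a bouquet of circles, and the $H_i$ by
finite connected graphs mapping to it, with disjoint union $W'$.
Sorting the lifts of $W'$ by their images gives
$$
\EE_J\Bigl[\prod_i\fix(H_i)\Bigr]=\sum_G n^{\chi(G)}(1+O(1/n)),
$$
summed over the \'etale quotients $G$ of $W'$. By heaviness, each
component of $G$ has $-\chi\ge k$. So the sum is $O(n^{-k})$, and the
coefficient of $n^{-k}$ counts the connected $G$ with $-\chi(G)=k$.
Each such $G$ extends, by attaching trees, to a cover of the bouquet,
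and so gives a marking $\xi'\le\xi$ of order $k$. Conversely, in the
cover given by such a $\xi'$, each component of the image of $W'$ has
$-\chi\ge k$. Hence this image is connected and carries the whole
fundamental group, and the correspondence is a bijection.

Products of two first moments are $O(n^{-2k})$, so moments and
cumulants agree up to $O(n^{-k-1})$. By \eqref{eq_compare_free} and
the inversion principle, $r_k=1$ on all free markings of order $k$, so
there are finitely many of them. Also $r_j=0$ for $j<k$, as there are
no markings of smaller order. Now apply \eqref{eq_compare_closed},
first with $m=1$ and then with $m=2$.
\end{proof}

Given $L$, call a point of a $\Gamma$-set a {\em $J$-point} if it is
fixed by $J$ and by no $\gamma\notin J$ with $|\gamma|\le L$.

\begin{lemma}\label{le_plant}
Let $\cT$ be a finite set of pairwise non-conjugate heavy subgroups of
order $k$. For each sufficiently large fixed $L$ there are disjoint
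events $\cE_J$, for $J\in\cT$, such that
$\Prob[\cE_J]=n^{-k}+O(n^{-k-1})$ and such that $[n]$ has a $J$-point
on $\cE_J$.
\end{lemma}

\begin{proof}
Each $J\in\cT$ is its own normalizer. Indeed, $J$ has finite index in
its normalizer, since the quotient acts properly discontinuously on
the compact convex core of $X_J$. If the index exceeded one, the
normalizer would have order less than $k$.

By Lemma~\ref{le_heavy}, finitely many subgroups of order $k$ contain
a given $J\in\cT$. So for large $L$, a $J$-point whose stabilizer has
order $k$ has stabilizer $J$. The number of $J$-points in $[n]$ is
$$
V_J=\sum_A(-1)^{\#A}\fix(\langle J,A\rangle),
$$
where $A$ runs over the subsets of
$\{\gamma\notin J\mid|\gamma|\le L\}$. Apply Lemma~\ref{le_heavy} to
each term, and undo the inclusion-exclusion. The coefficient of
$n^{-k}$ in $\EE_\Gamma[V_J]$ counts the pointed transitive
$\Gamma$-sets of order $k$ whose point is a $J$-point, so it is $1$.
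In the same way, the coefficient in $\EE_\Gamma[V_JV_{J'}]$ is the
number of points of $J\backslash\Gamma$ with stabilizer $J'$, which is
$\mathbf 1_{J=J'}$. Hence $V=\sum_JV_J$ satisfies
$\EE_\Gamma[V(V-1)]=O(n^{-k-1})$, and we may take
$\cE_J=\{V=V_J=1\}$.
\end{proof}

\section{Expansions of Expected Traces}
\label{se_traces}

This section applies the polynomial method of \cite{CGTV,MPvH}. We
give the argument because we need it to higher order and with trace
class coefficients. Let
$$
u_j(\gamma)=[n^{-j}]\,\EE_\Gamma[\fix(\gamma)-1]\qquad(j\ge-1).
$$

\begin{lemma}\label{le_polynomial}
For each $k\ge0$ there is a constant $C$ with the following property.
Let $Q\ge1$ be an integer, and let
$F=\sum_{|\gamma|\le Q}c_\gamma(\fix(\gamma)-1)$ with real $c_\gamma$
and $\sum|c_\gamma|\le e^Q$. Suppose that $|F|\le n$ for every $n$ and
every action of $\Gamma$ on $[n]$. Then the numbers
$u_j(F)=\sum c_\gamma u_j(\gamma)$ satisfy $|u_j(F)|\le CQ^C$ for
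$j\le k$, and for all $n$
$$
\Bigl|\EE_\Gamma[F]-\sum_{j=-1}^ku_j(F)n^{-j}\Bigr|\le CQ^Cn^{-k-1}.
$$
\end{lemma}

\begin{proof}
Represent each $\gamma$ by a shortest word. Put $B=C_1Q$ and
$n_0=C_2Q^3$, where first $C_1$ and then $C_2$ are large integers. Let
$F_B(n)=\sum_{b\le B}\EE^X[\delta_b(\sigma_R)F]$. By
\eqref{eq_truncate},
\begin{equation}\label{eq_FB}
\bigl|(\zeta_n/2)\EE_\Gamma[F]-F_B(n)\bigr|\le n^{-k-1}
\qquad(n\ge n_0),
\end{equation}
so $|F_B(n)|\le Cn$ in this range. Let $M=2B+Q$ and
$E(z)=\prod_{i<M}(1-iz)^{2g}$. By Lemma~\ref{le_diagrams},
$F_B(n)/n=G(1/n)/E(1/n)$ for a Laurent polynomial $G$ with no power
above $d=2gM+1$. Since $|G(1/n)|\le C$ for $n\ge n_0$, $G$ is a
polynomial.

Write $\|\cdot\|$ for the supremum on $[0,1/n_0]$. Markov's inequality
gives $\|G'\|\le2d^2n_0\|G\|$. Each point of this interval is within
$n_0^{-2}$ of some $1/n$ with $n\ge n_0$, so
$\|G\|\le C+2d^2\|G\|/n_0$. For large $C_2$ this gives $\|G\|\le2C$,
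and also $1/2\le E\le1$ on the interval. By Markov's inequality for
$G$ and $E$, the first $k+2$ derivatives of $G/E$ are bounded there by
$CQ^C$.

Now apply Taylor's theorem to $G/E$ at zero, use \eqref{eq_FB}, and
multiply by the asymptotic expansion of $2/\zeta_n$. This gives an
expansion of $\EE_\Gamma[F]$ for $n\ge n_0$, with the stated bounds on
the coefficients and the error. The coefficients must be the $u_j(F)$.
For $n<n_0$ the inequality follows from $|F|\le n$ and the bounds on
the coefficients, after increasing $C$.
\end{proof}

In particular, for each $j$,
\begin{equation}\label{eq_u_poly}
|u_j(\gamma)|\le C(1+|\gamma|)^C .
\end{equation}
Now fix a nonnegative operator $P$. For $p\ge2$, the {\em weight} of a
sequence $(s_1,\ldots,s_p)\in S^p$ is $\Tr(a_{s_1}\cdots a_{s_p})$. It
is nonnegative and invariant under rotation. Let $t_p(\gamma)$ be the
total weight of the sequences with product $\gamma$, so that
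$\Tr\Pnew^p=\sum_\gamma t_p(\gamma)(\fix(\gamma)-1)$.

\begin{corollary}\label{co_distributions}
There are compactly supported distributions $\nu_{-1},\nu_0,\ldots$
with
$$
\nu_j(t^{p-2})=\sum_\gamma t_p(\gamma)u_j(\gamma)\qquad(p\ge2)
$$
such that for every smooth function $h$ and every $k\ge0$,
$$
\EE_\Gamma\bigl[\Tr\bigl(\Pnew^2h(\Pnew)\bigr)\bigr]
=\sum_{j=-1}^k\nu_j(h)n^{-j}+O(n^{-k-1}).
$$
\end{corollary}

\begin{proof}
The first formula defines $\nu_j$ on polynomials. Let $h_l$ be the
Chebyshev polynomial of degree $l$, rescaled to
$[-\rho(\Gamma),\rho(\Gamma)]$. Its coefficients are at most
$C^{l+1}$, and $\Tr\Pnew^2\le Cn$. So Lemma~\ref{le_polynomial}
applies to a fixed multiple of $\Tr(\Pnew^2h_l(\Pnew))$, with
$Q=C(l+1)$. Thus $\nu_j(h_l)$ and the constant in the error term grow
polynomially in $l$. For every $r$, the $l$-th Chebyshev coefficient
of a smooth $h$ is at most a constant times $(l+1)^{-r}$ times the
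$C^r$ norm of $h$ on the interval. Summing over $l$ proves the
corollary.
\end{proof}

\section{Two Estimates on Closed Walks}
\label{se_walks}

\subsection{Axes and Spines}

Fix $o\in\HH$, and let $c$ be the largest of the distances $d(o,so)$
for $s\in S$. Extend a sequence $(s_1,\ldots,s_p)\in S^p$
periodically, and define its {\em walk} $(x_i)_{i\in\mathbb Z}$ in
$\Gamma$ by $x_0=1$ and $x_i=x_{i-1}s_i$. If $\gamma=x_p$, then
$x_{i+p}=\gamma x_i$.

\begin{lemma}\label{le_shadow}
Let $p$ be large and $\gamma=x_p\ne1$. Identify the axis of $\gamma$
with $\mathbb R$, so that $\gamma$ acts by $z\mapsto z+\ell$ with
$\ell>0$. There is a nondecreasing map
$i\colon\mathbb R\to\mathbb Z$ with $i(z+\ell)=i(z)+p$ and
$d(x_{i(z)}o,z)\le3\log p$.
\end{lemma}

\begin{proof}
Call $i$ near if $x_io$ is within $2\log p$ of the axis. At distance
$d$ from the axis, the nearest point projection contracts lengths by a
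factor of at least $\cosh d$. So a step from an index that is not near
moves the projection by $O(p^{-2})$. Since $\ell\ge\sys(X)$, every
period contains a near index. The projections at consecutive near
indices then differ by at most $c+1$. Let $i(z)$ be the least near
index whose projection is at least $z$.
\end{proof}

Let $J\ne\{1\}$ have infinite index and order $k$, and let
$\cC_J\subset\HH$ be the convex hull of its limit set. If $k\ge1$,
then $J\backslash\cC_J$ is a compact surface with geodesic boundary,
of area $2\pi k$. Its {\em spine} $\Theta$ is the set of points with
more than one shortest path to the boundary. This is a finite graph
with all degrees at least three, onto which the surface deformation
retracts along the perpendiculars to the boundary \cite{BE}. So
$\Theta$ has at most $2k$ vertices and $3k$ edges. Its preimage
$\widetilde\Theta\subset\cC_J$ is a tree, and there is an equivariant
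retraction $\cC_J\to\widetilde\Theta$.

The retraction moves points by at most $C_0k$, where $C_0$ depends
only on $\min(1,\sys(X))$. Indeed, along a shortest path to the
boundary, consider the open balls of radius $\min(1,\sys(X)/2)$
centred at distances $1,3,5,\ldots$ from the boundary. They are
embedded and disjoint, so the area bounds their number. If $k=0$ we
let $\widetilde\Theta=\cC_J$ be the axis of $J$, and view $\Theta$ as
a loop with one vertex.

\subsection{Walks That Lie in a Critical Subgroup}

For $y\ge\rho_0$, let $\Gamma_y$ be the set of $\gamma\ne1$ that have
a critical subgroup $J$ of infinite index with $\rho(J)\le y$.

\begin{lemma}\label{le_walks}
For large $p$ we have $\sum_{\gamma\in\Gamma_y}t_p(\gamma)\le p^Cy^p$,
and $t_p(1)\le C\rho_0^p$.
\end{lemma}

\begin{proof}
For $A\subset\Gamma$ let $a^{(l)}(A)$ be the sum of
$a_{s_1}\cdots a_{s_l}$ over the sequences whose product lies in $A$.
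Then $a^{(l)}(\alpha J\beta)$ is the block of $P_J^l$ indexed by
$J\alpha^{-1}$ and $J\beta$. Therefore
\begin{equation}\label{eq_blocks}
\|a^{(l)}(\alpha J\beta)\|\le\rho(J)^l,\qquad
\sum_{\alpha\in\Gamma}\|a^{(l)}(\{\alpha\})\|^2\le C\rho_0^{2l}.
\end{equation}
For the second bound with $l\ge1$, the sum is at most the squared
Hilbert--Schmidt norm of one row of $P_{\{1\}}^l$, and one row of
$P_{\{1\}}$ is Hilbert--Schmidt. Removing the first step of a sequence
gives $t_p(1)\le\sum_s\|a_s\|_1\rho_0^{p-1}$.

Consider a sequence with product $\gamma\in\Gamma_y$. Let $J$ be as in
the definition of $\Gamma_y$, with spine $\Theta$; note that
$\ord(J)\le2g-2$. As in \cite{Pu}, the cyclically reduced loop of
$\gamma$ in $\Theta$ traverses each edge at least twice. For if it
traversed an edge exactly once, $\gamma$ would be primitive in $J$. If
it missed an edge, $\gamma$ would lie in a free factor of smaller
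order. It would then be primitive in that factor, and again in $J$.

Let $(v_j)_{j\in\mathbb Z}$ be the successive vertices on the axis of
$\gamma$ in the tree $\widetilde\Theta$. The retraction of the
hyperbolic axis of $\gamma$ is a path between the two ends of this
line. So the parameters $z_j$ of its first visits to the $v_j$ are
increasing and equivariant under $\gamma$. For each vertex $v$ of
$\widetilde\Theta$, choose $\alpha_v\in\Gamma$ with
$d(\alpha_vo,v)\le{\rm diam}(X)$, equivariantly under $J$. By
Lemma~\ref{le_shadow},
$$
x_{i(z_j)}\in\alpha_{v_j}B_p,\quad\mbox{where}\quad
B_p=\{\beta\in\Gamma\mid d(o,\beta o)\le4\log p\}.
$$
Note that $\#B_p\le p^C$. Orient the edges of $\Theta$, and label an
edge $e$ that lifts to $(v,v')$ by
$\gamma_e=\alpha_v^{-1}\alpha_{v'}$. For any vertices $v,v'$ of
$\widetilde\Theta$, the set $\alpha_v^{-1}J\alpha_{v'}$ consists of
the labels of the paths between their images in $\Theta$. So it is
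determined by the labelled graph.

Choose two traversals of each edge within one period. Cut the walk at
the times $i(z_j)$ where these traversals begin and end. After a
rotation, the sequence is divided into a bounded number of segments,
possibly empty, of two kinds:
\begin{enumerate}
\item for each edge $e$, two segments with product
$\beta^{-1}\gamma_e^{\pm1}\beta'$;
\item other segments, each with product in a set
$\beta^{-1}\alpha_v^{-1}J\alpha_{v'}\beta'$.
\end{enumerate}
Here $\beta,\beta'\in B_p$ depend on the segment. There are at most
$p^C$ choices for the rotation, the unlabelled graph, the arrangement
and directions of the chosen traversals, the lengths of the segments,
the elements $\beta,\beta'$, and the first step $s$. Fix all of these.

For given labels, the total weight of the sequences satisfying (1) and
(2) is the trace of $a_s$ times a product of operators $a^{(l)}(A)$,
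one for each segment; in the segment containing the first step, that
step is removed and $A$ is translated by $s^{-1}$. Bound this trace by
$\|a_s\|_1$ times the product of the norms. By \eqref{eq_blocks}, a
segment of kind (2) and length $l$ contributes at most $y^l$. Having
used this bound, we may sum over all labels $\gamma_e\in\Gamma$
independently. By Cauchy--Schwarz and \eqref{eq_blocks}, the two
segments for $e$, of lengths $l$ and $l'$, contribute at most
$C\rho_0^{l+l'}$. The total is at most $Cy^p$.
\end{proof}

\subsection{Walks in a Fixed Tangle}

\begin{lemma}\label{le_tangle_trace}
Let $J\le\Gamma$ have positive order, and let $y>\rho_0$. The spectrum
of $P_J$ outside $[-y,y]$ consists of finitely many eigenvalues
$\vartheta$, counted with multiplicity. If $\fix_J(\gamma)$ is the
number of fixed points of $\gamma$ in $J\backslash\Gamma$, then for
large even $p$
$$
\sum_{\gamma\ne1}t_p(\gamma)\fix_J(\gamma)
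\le\sum_{|\vartheta|>y}\vartheta^p+p^Cy^p .
$$
\end{lemma}

\begin{proof}
If $J$ has finite index, then $P_J$ is of trace class and the left
side is at most $\Tr P_J^p$, so the claim is clear. Otherwise let $A$
be the set of cosets $J\alpha$ with $d(\alpha o,\cC_J)\le3\log p$, so
that $\#A\le p^C$. Let $P'$ be $P_J$ with the rows and columns of $A$
set to zero. Then $\|P_J-P'\|_1\le p^C$.

The complement of $\cC_J$ is a union of half-planes, each with cyclic
stabilizer in $J$. When $3\log p>c$, no step between cosets outside
$A$ passes from one half-plane to another. So $P'$ is a direct sum of
compressions of operators $P_Z$ with $Z$ cyclic, and
$\|P'\|\le\rho_0$. Since $P_J-P'$ is compact, the first claim follows.

The left side of the inequality is the total weight of the closed
walks of length $p$ in $J\backslash\Gamma$ with product $\gamma\ne1$.
If such a walk starts at $J\alpha$, then
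$\alpha\gamma\alpha^{-1}\in J$ has its axis in $\cC_J$, so the walk
meets $A$ by Lemma~\ref{le_shadow}. The total weight of all closed
walks that meet $A$ is $\Tr(P_J^p-P'^p)$. By Theorem~\ref{th_Krein},
this is at most
$$
\sum_{|\vartheta|>y}(\vartheta^p-y^p)+py^{p-1}\|P_J-P'\|_1 .
$$
\end{proof}

\section{Proof of Theorem~\ref{th_main}}
\label{se_proof}

We show that the expected counting measure of the large new
eigenvalues, multiplied by $n^k$, has a limit. The tangles account for
part of this limit, and a comparison of moments shows that nothing is
left over.

\begin{proof}[Proof of Theorem~\ref{th_main}]
{\em Step 1: the limit measure.}
Let $j<k$ and $\gamma\ne1$. By Theorem~\ref{th_fix}, $u_j(\gamma)=0$
unless $\cro(\gamma)\le k-1$. In that case the critical subgroups have
infinite index, and $\gamma\in\Gamma_{\rho_{k-1}}$. By
\eqref{eq_u_poly} and Lemma~\ref{le_walks},
$|\nu_j(t^{p-2})|\le p^C\rho_{k-1}^p$ for large $p$. So by
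Lemma~\ref{le_support}, $\nu_j$ is supported in
$[-\rho_{k-1},\rho_{k-1}]$. For smooth $h$ vanishing near this
interval, Corollary~\ref{co_distributions} gives
\begin{equation}\label{eq_limit}
\EE_\Gamma[\Tr h(\Pnew)]=\fm(h)\,n^{-k}+O(n^{-k-1}),
\quad\mbox{where }\fm(h)=\nu_k(h/t^2).
\end{equation}
The left side is nonnegative when $h$ is. Hence $\fm$ is a positive
measure on $\{|t|>\rho_{k-1}\}$, and it is finite on $\{|t|>y\}$ for
each $y>\rho_{k-1}$.

\smallskip
{\em Step 2: the contribution of the tangles.}
Let $\rho_{k-1}<y<\rho_k$, and let $\cT$ be a finite set of pairwise
non-conjugate $y$-tangles of order $k$. They are heavy. For $J\in\cT$
let $\fm_J$ be the counting measure of the eigenvalues of $P_J$
outside $[-y,y]$. Its mass $M_J$ is finite and at least one, by
Lemma~\ref{le_tangle_trace}.

If $i\in[n]$ is a $J$-point, then $J\alpha\mapsto i\alpha$ is
equivariant, and is injective on the cosets with $|\alpha|\le L/2$.
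Approximate the eigenvectors of $P_J$ by finitely supported vectors,
and transfer these to $[n]$ by this map. Their projections on the
constant functions have norm $O(n^{-1/2})$. So for any $\eta>0$, if
first $L$ and then $n$ are large, the following holds on the event
$\cE_J$ of Lemma~\ref{le_plant}:
\begin{equation}\label{eq_transfer}
\begin{gathered}
\mbox{for each atom $\vartheta$ of $\fm_J$, at least
$\fm_J(\{\vartheta\})$ eigenvalues of $\Pnew$}\\
\mbox{lie within $\eta$ of $\vartheta$.}
\end{gathered}
\end{equation}
The $\cE_J$ are disjoint and have probability $n^{-k}+O(n^{-k-1})$.
Using \eqref{eq_limit} and letting $\eta\to0$, we get
$\fm\ge\sum_{J\in\cT}\fm_J$. In particular $\#\cT\le\fm(\{|t|>y\})$.
This proves that $N(y)$ is finite, and it is positive since
$y<\rho_k$. Part (1) follows. From now on let $\cT$ represent all the
conjugacy classes of $y$-tangles of order $k$.

\smallskip
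{\em Step 3: there is no other contribution.}
Let $\gamma\ne1$ lie outside $\Gamma_y$. Then $\cro(\gamma)\ge k$. If
$\cro(\gamma)>k$ then $u_k(\gamma)=0$. If $\cro(\gamma)=k$, then
$u_k(\gamma)=\#\Crit(\gamma)$, and every critical subgroup is a
$y$-tangle; this includes $\Gamma$ if it is critical, since
$\rho(\Gamma)>y$. In both cases
$$
u_k(\gamma)\le\sum_{J\in\cT}\fix_J(\gamma).
$$
For the other $\gamma$ we use \eqref{eq_u_poly} and
Lemma~\ref{le_walks}. Together with Lemma~\ref{le_tangle_trace}, this
gives, for large even $p$,
$$
\nu_k(t^{p-2})\le\sum_{J\in\cT}\int t^p\,d\fm_J+p^Cy^p .
$$
Let $0\le\phi\le1$ be smooth, supported in $(-y,y)$, and equal to $1$
near $[-\rho_{k-1},\rho_{k-1}]$. Since $\nu_k$ has finite order,
$|\nu_k(\phi\,t^{p-2})|\le p^Cy^p$. Also
$\nu_k((1-\phi)t^{p-2})\ge\int_{|t|>y}t^p\,d\fm$. Hence
$$
\int_{|t|>y}t^p\,d\Bigl(\fm-\sum_{J\in\cT}\fm_J\Bigr)\le p^Cy^p .
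$$
By Step 2 the measure on the left is positive. Letting $p\to\infty$
shows that it is zero. Thus $\fm=\sum_J\fm_J$ on $\{|t|>y\}$, for
every $y\in(\rho_{k-1},\rho_k)$.

\smallskip
{\em Step 4: from expectations to probabilities.}
Let $x$ be as in part (2). By Step 3 we can choose
$y\in(\rho_{k-1},x)$ such that $\fm$ vanishes near $\pm y$. Let $M$ be
the number of eigenvalues of $\Pnew$ outside $[-y,y]$. Applying
\eqref{eq_limit} to a smooth majorant of the indicator of $\{|t|>y\}$
gives
$$
\EE_\Gamma[M]\le\sum_{J\in\cT}M_J\,n^{-k}+O(n^{-k-1}).
$$
Take $\eta$ smaller than each $|\rho(J)-x|$, and so small that the
$\eta$-neighbourhoods of the distinct atoms of the $\fm_J$ are
disjoint from each other and from $[-y,y]$. By \eqref{eq_transfer},
$M-\sum_JM_J\mathbf 1_{\cE_J}$ is a nonnegative integer. Its
expectation is $O(n^{-k-1})$, so it vanishes outside an event of
probability $O(n^{-k-1})$.

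When it vanishes, either no $\cE_J$ occurs and $\|\Pnew\|\le y$, or
some $\cE_J$ occurs and $\|\Pnew\|$ is within $\eta$ of $\rho(J)$. So
the event $\|\Pnew\|>x$ differs, by an event of probability
$O(n^{-k-1})$, from the disjoint union of the $N(x)$ events $\cE_J$
with $\rho(J)>x$. This proves both claims of part (2).

By part (1), the values $\rho(J)$ with $\ord(J)=k$ form a discrete
subset of $(\rho_{k-1},\infty)$. Part (3) follows by applying part (2)
at nearby values on either side of $x$.
\end{proof}

\section{Bounds on $\ttang$}
\label{se_tau}

We prove the three parts of Theorem~\ref{th_tau} in turn.

\subsection{Every Exponent From $\ttang$ to $2g-2$ Occurs}

\begin{proof}[Proof of Theorem~\ref{th_tau}(1)]
It suffices to show that if $1\le k<2g-2$ and
$\Lambda_k<\Lambda_{k-1}$, then $\Lambda_{k+1}<\Lambda_k$. By the
finiteness in Corollary~\ref{co_laplace}, $\Lambda_k=\lambda_0(X_J)$
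for some $J$ of order $k$. As $\Lambda_k<1/4$, it is an eigenvalue,
with a positive eigenfunction $f\in L^2(X_J)$. This $f$ is bounded,
since the injectivity radius of $X_J$ is bounded below.

Choose $\gamma\notin J$. Then $J'=\langle J,\gamma\rangle$ has order
at most $k+1$. The index of $J$ in $J'$ is infinite, for otherwise
$J'$ would have order less than $k$ and
$\lambda_0(X_{J'})\le\Lambda_k$. Let $f'$ be the function on $X_{J'}$
obtained by taking the $\ell^2$ norm of $f$ on each fibre. It has the
same $L^2$ norm as $f$, and by Cauchy--Schwarz its Dirichlet energy is
at most that of $f$. Equality would make $d\log f$ invariant under
$J'$, so that each element of $J'$ multiplies the lift of $f$ to $\HH$
by a constant. These constants would be $1$, because $f$ is bounded,
and this contradicts $f\in L^2(X_J)$. Hence
$\lambda_0(X_{J'})<\Lambda_k$.
\end{proof}

\subsection{Surfaces With a Small Pair of Pants}

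\begin{proof}[Proof of Theorem~\ref{th_tau}(2)]
Let $J$ be the fundamental group of the pair of pants, and let $\ell$
be its boundary length. Then $J$ has order one, and $X_J$ consists of
the pants and three funnels. Let $f=e^{-d}$, where $d$ is the distance
to the pants. Since $\int_0^\infty e^{-2t}\cosh t\,dt=2/3$, the
Rayleigh quotient of $f$ is $(2\ell/3)/(2\pi+2\ell/3)$. This is less
than $1/4$ when $\ell<\pi$.
\end{proof}

\subsection{Surfaces of Large Systole}

The last part is a quantitative analog of the observation in \cite{FK}
that the tangle power of a regular graph of fixed degree tends to
infinity with its girth.

\begin{proof}[Proof of Theorem~\ref{th_tau}(3)]
We may assume $s=\sys(X)\ge1$, so that the constant $C_0$ of
Section~\ref{se_walks} is absolute. Let $J$ have order $\tau$ and
$\lambda_0(X_J)<1/4$. If $J=\Gamma$, then $X$ has area $2\pi\tau$ and
contains an embedded disc of radius $s/2$, so $s\le C\log(2\tau)$.

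Otherwise $J$ has infinite index. By the Elstrodt--Patterson--Sullivan
formula \cite{Su}, the condition $\lambda_0(X_J)<1/4$ means that the
orbits of $J$ in $\HH$ have exponential growth rate greater than
$1/2$. We may assume $s>2C_0\tau$. Let $v,v'$ be vertices of the tree
$\widetilde\Theta$. Retracting the geodesic from $v$ to $v'$ shows
that it passes within $C_0\tau$ of the vertices of the tree path
between them, in order. Any subpath of $2\tau$ edges contains two
vertices in the same $J$-orbit, and these are at distance at least
$s$. So if the tree path has at least $2\tau l$ edges, then
$d(v,v')\ge l(s-2C_0\tau)$. The degrees in the tree are at most
$6\tau$, so the growth rate is at most
$2\tau\log(6\tau)/(s-2C_0\tau)$. It follows that
$s<2C_0\tau+4\tau\log(6\tau)$.
\end{proof}

\begin{thebibliography}{CGTV}

\bibitem[BC]{BC}
C.~Bordenave and B.~Collins,
\emph{Eigenvalues of random lifts and polynomials of random
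permutation matrices}, Ann. of Math. \textbf{190} (2019).

\bibitem[BE]{BE}
B.~H. Bowditch and D.~B.~A. Epstein,
\emph{Natural triangulations associated to a surface},
Topology \textbf{27} (1988).

\bibitem[Ca]{Ca}
E.~Cassidy,
\emph{Word maps and surface relations in symmetric groups},
arXiv:2608.02210.

\bibitem[CGTV]{CGTV}
C.-F. Chen, J.~Garza-Vargas, J.~A. Tropp, and R.~van Handel,
\emph{A new approach to strong convergence}, arXiv:2405.16026.

\bibitem[Fr03]{Fr03}
J.~Friedman,
\emph{Relative expanders or weakly relatively Ramanujan graphs},
Duke Math. J. \textbf{118} (2003).

\bibitem[Fr08]{Fr08}
J.~Friedman,
\emph{A proof of Alon's second eigenvalue conjecture and related
problems}, Mem. Amer. Math. Soc. \textbf{195} (2008), no.~910.

\bibitem[FK]{FK}
J.~Friedman and D.~Kohler,
\emph{On the relativized Alon second eigenvalue conjecture VI: Sharp
bounds for Ramanujan base graphs}, arXiv preprint, November 2019.

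\bibitem[GT]{GT}
D.~J. Gross and W.~Taylor,
\emph{Twists and Wilson loops in the string theory of two-dimensional
QCD}, Nuclear Phys. B \textbf{403} (1993).

\bibitem[HP]{HP}
L.~Hanany and D.~Puder,
\emph{Word measures on symmetric groups},
Int. Math. Res. Not. (2023).

\bibitem[HMT]{HMT}
W.~Hide, D.~Macera, and J.~Thomas,
\emph{Spectral gap with polynomial rate for random covering surfaces},
arXiv preprint, 2025.

\bibitem[LS]{LS}
M.~W. Liebeck and A.~Shalev,
\emph{Fuchsian groups, coverings of Riemann surfaces, subgroup growth,
random quotients and random walks}, J. Algebra \textbf{276} (2004).

\bibitem[Mac]{Mac}
I.~G. Macdonald,
\emph{Symmetric functions and Hall polynomials}, second ed.,
Oxford University Press, 1995.

\bibitem[MNP]{MNP}
M.~Magee, F.~Naud, and D.~Puder,
\emph{A random cover of a compact hyperbolic surface has relative
spectral gap $\frac3{16}-\varepsilon$},
Geom. Funct. Anal. \textbf{32} (2022).

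\bibitem[MP]{MP}
M.~Magee and D.~Puder,
\emph{The asymptotic statistics of random covering surfaces},
Forum Math. Pi \textbf{11} (2023).

\bibitem[MPvH]{MPvH}
M.~Magee, D.~Puder, and R.~van Handel,
\emph{Strong convergence of uniformly random permutation
representations of surface groups}, arXiv preprint, 2025.

\bibitem[Pu]{Pu}
D.~Puder,
\emph{Expansion of random graphs: new proofs, new results},
Invent. Math. \textbf{201} (2015).

\bibitem[PP]{PP}
D.~Puder and O.~Parzanchevski,
\emph{Measure preserving words are primitive},
J. Amer. Math. Soc. \textbf{28} (2015).

\bibitem[PZ]{PZ}
D.~Puder and T.~Zimhoni,
\emph{Local statistics of random permutations from free products},
Int. Math. Res. Not. (2024).

\bibitem[Su]{Su}
D.~Sullivan,
\emph{Related aspects of positivity in Riemannian geometry},
J. Differential Geom. \textbf{25} (1987).

\bibitem[TP]{tail}
\emph{The tail probability of the norm of polynomials in random
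permutations}, arXiv:2612.40313.

\bibitem[Ya]{Ya}
D.~R. Yafaev,
\emph{Mathematical scattering theory: General theory},
American Mathematical Society, 1992.

\end{thebibliography}

\end{document}
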